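\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks]{hyperref}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Oh}{\mathcal{O}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{\bf Grid-independent quantum algorithms and matching lower bounds for regularized Wasserstein proximal operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the preparation of the terminal density state of the regularized Wasserstein proximal operator, given state preparation oracles for the initial density and for $\e^{-V/(2\beta)}$, where $V$ is a bounded potential. We give an algorithm whose query complexity is independent of the grid size and, at fixed precision and fixed physical parameters, polynomial in the dimension $d$. A matching lower bound shows that the optimal query complexity is
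\[
\Big(\frac{\e d}{\log(1/\eps)}\Big)^{\Theta(\log(1/\eps))}
\qquad\text{for } \e^{-d}\le\eps\le(\log d)^{-25}.
\]
This corrects the main theorem of Jin, Liu and Yu. The bound stated there is unattainable, and the algorithm given there makes $\Omega(N_x^{d/2})$ queries on a grid with $N_x$ points per direction. If the values of $V$ can be queried, a second algorithm has a query complexity with no explicit dependence on $d$, $N_x$ or the evolution time. Both algorithms make a worst-case optimal number of queries to the initial density.
\end{abstract}

\section{Introduction}

The Wasserstein proximal operator (WPO) is the elementary step of the variational time discretization of gradient flows of probability densities \cite{JKO}. Li, Liu and Osher \cite{LLO} regularized it with a viscosity $\beta>0$. For a linear energy with potential $V$, the Cole-Hopf transformation then expresses the terminal density as
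\begin{equation}\label{eq:formula}
\rho(T)=\eta_0\;\e^{\beta T\Delta}\Big(\frac{\rho_0}{\e^{\beta T\Delta}\eta_0}\Big),
\qquad \eta_0=\e^{-V/(2\beta)}.
\end{equation}
Evaluating \eqref{eq:formula} takes two heat flows, a Hadamard (componentwise) division and a Hadamard product.

Jin, Liu and Yu \cite{JLY} proposed to carry out these operations on amplitude-encoded vectors, on a periodic box $[0,L]^d$ with $N=N_x^d$ grid points. Their inputs are state preparation oracles $U_{\rho_0}$, $U_{\eta_0}$ and a block-encoding $U_A$ of the discrete Laplacian. For $0\le V\le V^*$, their main result \cite[Theorem~3.4]{JLY} asserts that $\ket{\rho(T)}$ can be prepared to precision $\eps$ with $\Oh(C_*dN_xT\log^2\frac1\eps)$ queries to $U_A$ and $\Oh(C_*\log\frac1\eps)$ queries to $U_{\rho_0}$ and $U_{\eta_0}$, where $C_*=\e^{3V^*/2}\|\rho_0\|_{L^2}$. The proof contains a normalization error: the final Hadamard product alone takes $\Omega(N_x^{d/2})$ rounds of amplitude amplification (Remark~\ref{rem:JLY}). Whether the curse of dimensionality can be avoided with these oracles was therefore open.

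We answer this question. Put
\[
\kappa=\e^{V^*/(2\beta)},\qquad \tau=\frac{4\pi^2\beta T}{L^2},\qquad
\ell=\log\frac{\kappa r}{\eps},\qquad \theta(t)=\sum_{j\in\mathbb Z}\e^{-tj^2},
\]
where $r\ge1$ is a bound on $\|\rho_0\|_2/\|\rho(T)\|_2$. The choice $r=L^{d/2}\|\rho_0\|_{L^2}$, with the norm evaluated on the grid, is always allowed. Our algorithm has three ingredients.
\begin{itemize}
\item Each Hadamard operation is merged with the heat flow next to it. The normalization $\sqrt N$ is thereby replaced by the $L^2$-norm of the heat kernel.
\item That norm is still exponential in $d$, so we keep only the Fourier modes that involve at most $m$ coordinates. The truncated denominator may be wrong, or even vanish, on a small set. Hypercontractivity shows that the second heat flow suppresses this error.
\item The division and the product are obtained together by inverting triangular block matrices. This block-encodes the whole map $\rho_0\mapsto\rho(T)$ with normalization $\Oh(\sqrt\kappa)$.
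\end{itemize}
The result (Theorem~\ref{thm:main}) uses no queries to $U_A$, $\Oh(r\sqrt\kappa)$ queries to $U_{\rho_0}$, and $\Oh(r\kappa^{3/2}W_m\ell^2)$ queries to $U_{\eta_0}$, where, for an absolute constant $C_1$,
\begin{equation}\label{eq:W}
W_m^2=\sum_{j=0}^m\binom dj\big(\theta(2\tau)-1\big)^j,\qquad
m=\min\Big\{d,\Big\lceil\frac{C_1\ell}{\tau\tanh(\tau/2)}\Big\rceil\Big\}.
\end{equation}
The gate count is polylogarithmic in $N_x$, and no bound on the derivatives of $V$ or $\rho_0$ is used. With an oracle for the values of $V$ in place of $U_{\eta_0}$, $\Oh(r\kappa\ell)$ queries to it suffice (Theorem~\ref{thm:value}). For $\beta=L=1$ we have $C_*=\kappa^3r$, and the bounds compare as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
 & $U_A$ & $U_{\rho_0}$ & oracle for the potential\\
\midrule
stated in \cite{JLY} & $r\kappa^3dN_xT\log^2\frac1\eps$ & $r\kappa^3\log\frac1\eps$ & $r\kappa^3\log\frac1\eps$ (unattainable)\\
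algorithm of \cite{JLY} & $\Omega(N_x^{d/2}/\kappa)$ & $\Omega(N_x^{d/2}/\kappa)$ & $\Omega(N_x^{d/2}/\kappa)$\\
Theorem~\ref{thm:main} (same oracles) & $0$ & $r\sqrt\kappa$ & $r\kappa^{3/2}W_m\ell^2$\\
Theorem~\ref{thm:value} (values of $V$) & $0$ & $r\sqrt\kappa$ & $r\kappa\ell$\\
\bottomrule
\end{tabular}
\end{center}

We also prove lower bounds. For fixed $\tau,\kappa,r$, the joint dependence of Theorem~\ref{thm:main} on $d$ and $\eps$ is optimal up to the constant in the exponent whenever $\e^{-d}\le\eps\le(\log d)^{-25}$ (Theorem~\ref{thm:tight}). For example, precision $\eps=1/d$ costs $d^{\Theta(\log d)}$ queries. At high precision the factor $W_d=\theta(2\tau)^{d/2}$ is necessary, up to an absolute constant, for every $d$ and $\tau$. The $r\sqrt\kappa$ queries to $U_{\rho_0}$ and the factor $\kappa$ for the value oracle are necessary as well (Theorem~\ref{thm:other}).

Several earlier works treat parts of the problem. The heat equation can be fast-forwarded in the Fourier basis \cite{ALWZ,RSU}, so the difficulty lies in the Hadamard operations. General transformations of amplitudes \cite{GMF,RR} pay a factor $\sqrt N$ on flat vectors, and a product of two flat vectors can be prepared with $\Oh(N^{1/3})$ queries \cite{BEM}. Obtaining pointwise access from an amplitude encoding takes $\Omega(\sqrt N)$ queries \cite{Barthe}, so our two oracles for the potential are not interchangeable. Huang, Nishi, Zushi and Matsushita \cite{HNZM} improve the success probability of a Hadamard product by using Fourier representations of the factors. Their work is the closest precedent for our first ingredient. Other borrowed techniques are credited where they are used.

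Section~\ref{sec:problem} defines the discrete problem. Section~\ref{sec:alg} presents the algorithms and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:end} lists what remains open.

\section{Problem description}\label{sec:problem}

\subsection{The discrete regularized WPO}

Rescale the box to $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, so that $\e^{\beta T\Delta}$ becomes $\e^{\tau\Delta}$. Let $X$ be the uniform grid with $N=N_x^d$ points, where $N_x\ge4$ is a power of two. Norms $\|\cdot\|_p$ and inner products of functions refer to the uniform probability measure on $X$ or on $\mathbb T^d$. For a function $f$ on $X$ we write
\[
\ket f=\frac1{\sqrt N\|f\|_2}\sum_{x\in X}f(x)\ket x,\qquad D_f=\operatorname{diag}(f(x))_{x\in X}.
\]
We often use $\|\ket f-\ket g\|\le2\|f-g\|_2/\|f\|_2$. Logarithms are natural, and $c,C$ denote positive absolute constants.

The heat kernel $p_t(x)=\sum_{k\in\mathbb Z^d}\e^{-t|k|^2+\ii k\cdot x}$ is a periodized Gaussian. It has maximum $\theta(t)^d$, and $\|p_t\|_2^2=\theta(2t)^d$ on $\mathbb T^d$. Poisson summation gives
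\begin{equation}\label{eq:theta}
\theta(t)\ge\sqrt{\pi/t},\qquad \theta(t)\le\sqrt2\,\theta(2t),\qquad p_t(x)\ge\theta(t)^d\e^{-|x|^2/(4t)},
\end{equation}
the last by pairing opposite translates of the Gaussian. Quadrature of \eqref{eq:formula} on $X$ gives
\begin{equation}\label{eq:K}
\rho_T=K\rho_0,\qquad K=D_{\eta_0}HD_{H\eta_0}^{-1},\qquad
H_{xy}=\frac{p_\tau(x-y)}{\sum_{u\in X}p_\tau(u)}.
\end{equation}
The matrix $H$ is symmetric and stochastic. The matrix $K$ is nonnegative, has column sums one, and does not change when $\eta_0$ is multiplied by a constant. In particular $\|\rho_T\|_2\ge\|\rho_T\|_1=\|\rho_0\|_1$, which justifies the choice of $r$ in the introduction.

\begin{definition}\label{def:problem}
Let $\kappa,r\ge1$ and $0<\eps\le1/4$. An input is \emph{admissible} if $\kappa^{-1}\le\eta_0\le1$, $\rho_0\ge0$ and $0<\|\rho_0\|_2\le r\|\rho_T\|_2$. The oracles $U_{\rho_0}$ and $U_{\eta_0}$ are any unitaries that map $\ket0$ to $\ket{\rho_0}$ and $\ket{\eta_0}$. Inverse and controlled queries are allowed. An algorithm \emph{has precision $\eps$} if, for every admissible input and every choice of oracles, it flags success with probability at least $1/2$ and, given success, its output is within trace distance $\eps$ of $\ket{\rho_T}$.
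\end{definition}

Throughout, we assume that the grid resolves the heat kernel:
\begin{equation}\label{eq:res}
\tau N_x^2\ge C_0\log(dN_x\kappa r/\eps),
\end{equation}
where $C_0$ is a large absolute constant. For fixed $\tau,\kappa,r$ this only requires $N_x\gtrsim\sqrt{\log(d/\eps)}$.

\subsection{Estimates for the heat matrix}

The matrix $H$ is the $d$-th tensor power of a circulant matrix $H^{(1)}$. Denote the eigenvalues of $H^{(1)}$ by $\lambda_j$, $-N_x/2\le j<N_x/2$, so that $\lambda_0=1$. Then $H$ multiplies $\e^{\ii k\cdot x}$ by $\Lambda_k=\prod_i\lambda_{k_i}$. Let $|k|_0$ be the number of nonzero coordinates of $k$, and define the truncated kernel
\[
h_m(x)=\sum_{|k|_0\le m}\Lambda_k\e^{\ii k\cdot x},\qquad (H_m)_{xy}=N^{-1}h_m(x-y).
\]
The function $h_m$ is real and even on $X$, and $H_d=H$.

\begin{lemma}\label{lem:heat}
Let $\zeta=(\eps/(d\kappa r))^{10}$. For every $0\le m\le d$:
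\begin{enumerate}
\item[(i)] $\sum_j|\lambda_j-\e^{-\tau j^2}|\le\zeta\e^{-\tau}$;
\item[(ii)] $\|H-H_m\|\le2\e^{-\tau m}$ and $1\le\|h_m\|_2\le2W_m$;
\item[(iii)] $\|Hf\|_2\le2\|f\|_p$ for all $f$, where $p=1+\e^{-\tau}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part (i).} We have $\lambda_j=\mu_j/\mu_0\in(0,1]$, where $\mu_j=\sum_{n\in\mathbb Z}\e^{-\tau(j+nN_x)^2}$. Put $g=\sum_{|i|\ge N_x/2}\e^{-\tau i^2}$. Then $\sum_j|\mu_j-\e^{-\tau j^2}|\le g$ and $|\mu_j-\lambda_j|\le\mu_0-1\le g$. The sum in (i) is thus at most $(N_x+1)g$. Since $N_x\ge4$ and $\tau N_x^2\ge1$,
\[
g\le2\e^{-\tau N_x^2/4}\Big(1+\frac1{\tau N_x}\Big)\le4N_x\,\e^{-\tau}\e^{-3\tau N_x^2/16},
\]
and (i) follows from \eqref{eq:res}.

\textbf{Part (ii).} Note that $\zeta\le10^{-6}/d$. By (i), $\lambda_j\le(1+\zeta)\e^{-\tau}$ for $j\ne0$, so $\Lambda_k\le2\e^{-\tau|k|_0}$. This proves the first bound. As $\theta(2\tau)-1\ge\e^{-2\tau}$, (i) and the triangle inequality also give
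\[
\vartheta:=\sum_{j\ne0}\lambda_j^2\le(1+\zeta)^2(\theta(2\tau)-1).
\]
The second bound follows from Parseval's identity, $\|h_m\|_2^2=\sum_{j\le m}\binom dj\vartheta^j$.

\textbf{Part (iii).} By Weissler's theorem \cite{Weissler}, $\e^{t\Delta}$ is a contraction from $L^{1+\e^{-2t}}$ to $L^2$ on the circle. The same holds on $\mathbb T^d$ by tensorization. Let $E$ map functions on $X$ to functions on $\mathbb T^d$ by $Ef(x)=N^{-1}\sum_yp_{\tau/4}(x-y)f(y)$. Then $H=\mu_0^{-d}E^*\e^{(\tau/2)\Delta}E$ with $\mu_0\ge1$. The norm of $E$ is at most $1$ on $L^1$, and at most $\theta(\tau N_x^2/4)^d\le\sqrt2$ on $L^\infty$. By interpolation it is at most $\sqrt2$ on $L^p$ and $L^2$, which proves (iii).
\end{proof}

\begin{remark}
The spectral discretization of \cite{JLY} replaces $\lambda_j$ by $\e^{-\tau j^2}$. By (i), this changes $H$ by at most $(1+\zeta)^d-1\le2d\zeta$ in operator norm, on both $L^2$ and $L^\infty$. It therefore changes $K$ by at most $6\kappa^2d\zeta$ and $\ket{\rho_T}$ by at most $\eps^2$. Our results apply to either discretization.
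\end{remark}

\section{Quantum algorithms for the regularized WPO}\label{sec:alg}

\subsection{Block-encodings and the norm of the kernel}

A unitary \emph{block-encodes} a possibly rectangular matrix $M$ with normalization $\alpha$ and error $\delta$ if $\alpha$ times its block with all ancillas in $\ket0$ is within $\delta$ of $M$. We use products and linear combinations of block-encodings, and the following two standard results.

\begin{lemma}[\cite{GSLW,BHMT}]\label{lem:tools}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose $M^\dag M\ge\sigma^2I$, and $M$ is block-encoded exactly with normalization $\alpha$. For $0<\delta\le1/2$, $\Oh(\frac\alpha\sigma\log\frac1\delta)$ uses of this encoding and its inverse block-encode $\frac\sigma2M^+$ with normalization $1$ and error $\delta$. Here $M^+=(M^\dag M)^{-1}M^\dag$.
\item[(ii)] If a circuit flags success with amplitude at least $a$, then $\Oh(1/a)$ uses of it and its inverse raise the success probability to at least $2/3$, without changing the state obtained on success.
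\end{enumerate}
\end{lemma}

Multiplying the norms of the three factors of $K$ gives $\|K\|\le\kappa$. A factorization in the style of Szegedy's walk \cite{Szegedy} gives the square root of this bound.

\begin{lemma}\label{lem:factor}
Define
\[
S\ket y=\sum_x\sqrt{H_{xy}\eta_0(x)}\,\ket{x,y},\qquad
S'\ket x=\sum_y\sqrt{H_{xy}\eta_0(x)}\,\ket{x,y}.
\]
Then $S^\dag S\ge\kappa^{-1}I$ and $K=S'^\dag(S^+)^\dag$. In particular $\|K\|\le\sqrt\kappa$.
\end{lemma}

\begin{proof}
Direct computation gives $S^\dag S=D_{H\eta_0}$, $S'^\dag S'=D_{\eta_0}$ and $S'^\dag S=D_{\eta_0}H$. Hence $K=S'^\dag S(S^\dag S)^{-1}$, $\|S'\|\le1$ and $\|S^+\|\le\sqrt\kappa$.
\end{proof}

\subsection{Hadamard product with a smoothed factor}

Set
\[
\eta=\eta_0/\|\eta_0\|_2,\qquad z=H\eta,\qquad \tilde z=H_m\eta,\qquad
F=D_\eta H_m,\qquad B=D_{\tilde z}.
\]
Then $K=D_\eta HD_z^{-1}$, and both $\eta$ and $z$ take values in $[\kappa^{-1},\kappa]$. The algorithm does not need to know $\|\eta_0\|_2$.

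\begin{lemma}\label{lem:product}
Each of $F$ and $B$ has an exact block-encoding with normalization $\|h_m\|_2$ that makes one query to $U_{\eta_0}$.
\end{lemma}

\begin{proof}
Let $G$ prepare $\ket{h_m}$ in a second register and then apply $\ket{x,u}\mapsto\ket{x,x-u}$. The isometry $J=G(I\otimes\ket0)$ acts as
\[
J\ket x=\frac1{\sqrt N\|h_m\|_2}\sum_yh_m(x-y)\ket{x,y}.
\]
Since $\ket{\eta_0}=N^{-1/2}\sum_x\eta(x)\ket x$, we obtain
\[
J^\dag(\ket y\otimes\ket{\eta_0})=\frac{B\ket y}{\|h_m\|_2},\qquad
J^\dag(\ket{\eta_0}\otimes\ket y)=\frac{F\ket y}{\|h_m\|_2}.
\]
The required unitaries are $G^\dag(I\otimes U_{\eta_0})$ and $G^\dag\,\mathrm{SWAP}\,(I\otimes U_{\eta_0})$.
\end{proof}

\subsection{Hadamard division by the truncated denominator}

The function $\tilde z$ approximates $z$ only in $L^2$, so $B$ may be singular. We shift it off the real axis and average over the shifts. This is the trapezoidal rule for Cauchy's formula, which was used for quantum matrix functions in \cite{TOSU}. Let $\delta=\eps/(8r)$, let $n=\Oh(\ell)$ be the least power of two with $2^{-n}\sqrt\kappa\le\delta$, and put
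\[
w_j=\frac{\e^{\ii\pi(2j+1)/n}}{2\kappa},\qquad
\tilde K_j=F(B+w_j)^{-1},\qquad 0\le j<n.
\]
Because $B$ is Hermitian and $|\operatorname{Im}w_j|\ge\sin(\pi/n)/(2\kappa)\ge1/(\kappa n)$,
\begin{equation}\label{eq:resolvent}
\|(B+w_j)^{-1}\|\le\kappa n.
\end{equation}

\begin{lemma}\label{lem:division}
Let $m$ be given by \eqref{eq:W}, with $C_1$ sufficiently large. Then
\[
\|\tilde K_j\|\le3\sqrt\kappa\quad\text{for all }j,\qquad
\Big\|K-\frac1n\sum_j\tilde K_j\Big\|\le2\delta.
\]
\end{lemma}

\begin{proof}
\textbf{The untruncated operators.} Let $K_j=D_\eta H(D_z+w_j)^{-1}=KD_{z/(z+w_j)}$. As $|w_j|\le z/2$, Lemma~\ref{lem:factor} gives $\|K_j\|\le2\sqrt\kappa$. Since $n$ is even, $\prod_j(z+w_j)=z^n+(2\kappa)^{-n}$. The logarithmic derivative of this identity yields
\[
\frac1n\sum_j\frac z{z+w_j}=\frac1{1+(2\kappa z)^{-n}}\in[1-2^{-n},1].
\]
Hence $\|K-\frac1n\sum_jK_j\|\le\delta$. It remains to prove that $\|\tilde K_j-K_j\|\le\delta$. For $m=d$ the two operators are equal, so assume $m<d$.

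\textbf{The truncation error.} Write
\[
\tilde K_j-K_j=D_\eta(H_m-H)(B+w_j)^{-1}+D_\eta HD_u,\qquad
u=\frac1{\tilde z+w_j}-\frac1{z+w_j}.
\]
From $|\tilde z+w_j|\ge1/(\kappa n)$ and $|z+w_j|\ge1/(2\kappa)$ we get
\[
|u|\le2\kappa^2n\min\{1,|z-\tilde z|\}.
\]
Lemma~\ref{lem:heat}(ii) gives $\|z-\tilde z\|_2\le2\e^{-\tau m}$. Put $b=\tanh(\tau/2)$ and $q=2/b\ge2$. Since $\min\{1,t\}^q\le t^2$ for $t\ge0$,
\[
\|u\|_q\le2\kappa^2n\,\|z-\tilde z\|_2^{\,b}\le4\kappa^2n\,\e^{-b\tau m}.
\]
For $p=1+\e^{-\tau}$ we have $1/p=1/q+1/2$. Lemma~\ref{lem:heat}(iii) and H\"older's inequality therefore give $\|H(uf)\|_2\le2\|u\|_q\|f\|_2$ for every $f$. Together with $\|D_\eta\|\le\kappa$ and \eqref{eq:resolvent}, this shows
\[
\|\tilde K_j-K_j\|\le2\kappa^2n\,\e^{-\tau m}+8\kappa^3n\,\e^{-b\tau m}\le10\kappa^3n\,\e^{-C_1\ell}\le\delta. \qedhere
\]
\end{proof}

\subsection{Assembly and query complexity}

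Gate counts refer to one- and two-qubit gates. Their parameters do not depend on the input and are computed classically in advance.

\begin{theorem}[State preparation oracles]\label{thm:main}
Let $m$ and $W_m$ be given by \eqref{eq:W}. There is an algorithm with precision $\eps$ that makes
\[
\Oh(r\sqrt\kappa)\ \text{ queries to }U_{\rho_0}\qquad\text{and}\qquad
\Oh(r\kappa^{3/2}W_m\ell^2)\ \text{ queries to }U_{\eta_0}.
\]
It uses no other oracle, and $d\cdot\operatorname{poly}(m,\ell,\log(dN_x))$ gates per query. Moreover,
\begin{equation}\label{eq:Wbound}
W_m\le\min\Big\{\theta(2\tau)^{d/2},\ \Big(\frac{\e d\,\theta(2\tau)}m\Big)^{m/2}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: Block-encoding $K$.} Consider
\[
M_j=\begin{pmatrix}B+w_j&0\\-F/\sqrt\kappa&I/(\kappa n)\end{pmatrix},\qquad
M_j^{-1}=\begin{pmatrix}(B+w_j)^{-1}&0\\ n\sqrt\kappa\,\tilde K_j&\kappa nI\end{pmatrix}.
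\]
By \eqref{eq:resolvent} and Lemma~\ref{lem:division}, $\|M_j^{-1}\|\le4\kappa n$. The matrix $M=\sum_j\ket j\bra j\otimes M_j$ is the sum of a term containing $B$, a term containing $F$, and a known diagonal contraction. By Lemmas~\ref{lem:product} and~\ref{lem:heat}(ii), it is block-encoded with normalization $\Oh(W_m)$ using two queries to $U_{\eta_0}$.

Apply Lemma~\ref{lem:tools}(i) with $\sigma=1/(4\kappa n)$ and error $\delta/(8\sqrt\kappa)$. This encodes $M^{-1}/(8\kappa n)$ with $\Oh(\kappa W_m\ell^2)$ queries. Select the lower left block, and prepare and unprepare the uniform superposition on the register $j$. The resulting block is within $\delta/(8\sqrt\kappa)$ of $\frac1n\sum_j\tilde K_j/(8\sqrt\kappa)$. By Lemma~\ref{lem:division}, it equals $\hat K/(8\sqrt\kappa)$ for a matrix $\hat K$ with $\|\hat K-K\|\le3\delta$.

\textbf{Step 2: Preparing $\ket{\rho_T}$.} Admissibility gives $\|K\ket{\rho_0}\|\ge1/r$. Hence $\|\hat K\ket{\rho_0}\|\ge1/(2r)$, and $\ket{\hat K\rho_0}$ is within $6r\delta=3\eps/4$ of $\ket{\rho_T}$. Lemma~\ref{lem:tools}(ii) prepares this state with $\Oh(r\sqrt\kappa)$ uses of $U_{\rho_0}$ and of Step~1. This proves the query bounds. The estimate \eqref{eq:Wbound} follows from the binomial theorem and $\sum_{j\le m}\binom dj\le(\e d/m)^m$.

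\textbf{Step 3: Gates.} Apart from arithmetic and reflections, we only need to prepare $\ket{h_m}$. It is the Fourier transform of the state proportional to $\sum_{|k|_0\le m}\Lambda_k\ket k$. First generate the support $I$ of $k$, with amplitude proportional to $\vartheta^{|I|/2}$ for $|I|\le m$. Going through the coordinates with a counter, this takes $\Oh(dm)$ controlled rotations. Next prepare the state proportional to $\sum_{j\ne0}\lambda_j\ket j$ in each coordinate of $I$. Finally uncompute $I$ and the counter from $k$.

The amplitudes $\lambda_j$ are values of a periodized Gaussian, so they are even and nonincreasing in $|j|$. Replacing them by $\lambda_{2^i}$ on each range $2^i\le|j|<2^{i+1}$ increases the norm by at most a constant factor. The state with these amplitudes has $\Oh(\log N_x)$ flat pieces and is prepared directly. A controlled rotation by $\lambda_j/\lambda_{2^i}$, followed by fixed-point amplitude amplification \cite{GSLW}, gives the required state. The ratios are evaluated from the theta series or its Poisson dual. The cost is polylogarithmic in $N_x$ and in the inverse accuracy.

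It suffices to implement each subroutine with accuracy $c\eps$ divided by the total number of queries. As $\log W_m=\Oh(m\log(dN_x))$, the gate bound follows.
\end{proof}

The factor $W_m$ disappears if the potential is given by a value oracle $O_V:\ket{x,a}\mapsto\ket{x,a\oplus V(x)}$. The next algorithm is a form of quantum rejection sampling \cite{ORR}.

\begin{theorem}[Value oracle]\label{thm:value}
With $O_V$ in place of $U_{\eta_0}$, there is an algorithm with precision $\eps$ that makes $\Oh(r\sqrt\kappa)$ queries to $U_{\rho_0}$ and $\Oh(r\kappa\ell)$ queries to $O_V$. It uses $d\cdot\operatorname{poly}(\ell,\log(dN_x))$ gates per query.
\end{theorem}

\begin{proof}
Each of $S$ and $S'$ is a known isometry followed by $D_{\sqrt{\eta_0}}\otimes I$. It is therefore block-encoded with normalization $1$ by two queries to $O_V$ and a controlled rotation. By Lemmas~\ref{lem:tools}(i) and~\ref{lem:factor}, $K=S'^\dag(S^+)^\dag$ is block-encoded with normalization $2\sqrt\kappa$ and error $\delta$ using $\Oh(\sqrt\kappa\,\ell)$ queries. We conclude as in Step~2 above. The isometries require $d$ copies of the state $\sum_j(H^{(1)}_{j0})^{1/2}\ket j$, which is prepared as in Step~3.

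It is enough that $O_V$ specify $V/(2\beta)$ to within $\eps/16$, because this changes each entry of $\rho_T$ by a factor between $\e^{-\eps/8}$ and $\e^{\eps/8}$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

All inputs constructed in this section are smooth. Operations that do not depend on the input, such as $U_A$, are free.

\subsection{Dependence on the dimension and the precision}

We hide a sign in the third moment of $\eta_0$. The terminal state reveals this sign, while the state preparation oracle conceals it. The proof of concealment combines two known techniques: the simulation of reflections by copies \cite{JLS} (see also \cite{TWZ}), and the restriction of random sign states to distinct indices \cite{BS}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_2$ with the following property. Let $\kappa\ge2$, let $m$ be any odd integer with $C_2/\tau\le m\le d/3$, and let $\eps\le\e^{-22\tau m}$. Every algorithm with precision $\eps$ makes at least
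\[
\min\Big\{\exp(\e^{2\tau m}),\ \e^{-24\tau m}\binom{\lfloor d/3\rfloor}m^{1/6}\Big\}
\]
queries to $U_{\eta_0}$, even if $\rho_0$ is known to be the constant function $\one$.
\end{theorem}

\begin{proof}
Put $\nu=\binom{\lfloor d/3\rfloor}m$, $\gamma=\e^{-6\tau m}$ and $\eps_m=\e^{-22\tau m}$.

\textbf{The inputs.} Fix three disjoint blocks of $\lfloor d/3\rfloor$ coordinates. For each $m$-element subset $I$ of a block, let $\phi_I(x)=\sqrt2\cos(\sum_{i\in I}x_i)$, and let $a_I$ be an independent uniform sign. The $\phi_I$ are orthonormal on $X$ and have mean zero. For $s\in\{1,-1\}$ define
\[
A_i=\nu^{-1/2}\sum_{I\text{ in block }i}a_I\phi_I,\qquad f=A_1A_2+A_2A_3+sA_1A_3.
\]
For fixed signs and uniform $x\in X$, the variables $A_1,A_2,A_3$ are independent and have second moment one. They are symmetric, since $m$ is odd and so a shift of all coordinates by $\pi$ changes their sign. Consequently
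\begin{equation}\label{eq:moments}
\langle\one,f\rangle=0,\qquad\|f\|_2^2=3,\qquad\langle f,f^2\rangle=6s,\qquad Hf=\lambda f,
\end{equation}
where $\lambda=\lambda_1^{2m}$. Lemma~\ref{lem:heat}(i) gives $0.99\le\lambda\e^{2\tau m}\le1.01$. For fixed $x$ and random signs, Hoeffding's inequality gives $\Pr(|A_i(x)|>t)\le2\e^{-t^2/4}$, whence
\begin{equation}\label{eq:tail}
\Pr(|f(x)|>t)\le6\e^{-t/12}.
\end{equation}
Choose a smooth function $\omega$ with $\omega(t)=t$ for $|t|\le1/4$ and $|\omega(t)|\le\min\{|t|,1/3\}$ for all $t$. Take
\[
u=1+\omega(\gamma f),\qquad\eta_0=\tfrac34u\in[\tfrac12,1],\qquad\rho_0=\one.
\]
These inputs are admissible for every $r\ge1$.

\textbf{The output reveals $s$.} In this paragraph, $\Oh(\gamma^j)$ denotes a quantity whose $L^q$-norm over $x$ and the signs is at most $C(q)\gamma^j$ for each finite $q$. We use \eqref{eq:tail}, the bounds $|\omega(t)-t|\le32|t|^3$ and $Hu\ge2/3$, and the contractivity of $H$ on each $L^q$. They give $u=1+\gamma f+\Oh(\gamma^3)$ and
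\begin{align*}
1/Hu&=1-\gamma\lambda f+\gamma^2\lambda^2f^2+\Oh(\gamma^3),\\
\rho_T=u\,H(1/Hu)&=1+\gamma(1-\lambda^2)f+\gamma^2\lambda^2\big(H(f^2)-f^2\big)+\Oh(\gamma^3).
\end{align*}
By \eqref{eq:moments} and the symmetry of $H$,
\[
Y:=\|\rho_T-\one\|_2^2=3\gamma^2(1-\lambda^2)^2-12s\gamma^3\lambda^2(1-\lambda)(1-\lambda^2)+\Oh(\gamma^4).
\]
Since $\rho_T$ has mean one, $|\langle\one|\rho_T\rangle|^2=1/(1+Y)=1-Y+\Oh(\gamma^4)$. The expectations of this overlap for $s=1$ and $s=-1$ thus differ by at least
\[
24\gamma^3\lambda^2(1-\lambda)(1-\lambda^2)-C\gamma^4\ge20\eps_m,
\]
provided that $C_2$ is large.

Suppose the algorithm makes $Q$ queries. Run it $\lceil\log_2(1/\eps_m)\rceil$ times, and measure the projector onto $\ket\one$ on the first successful output. Accept if the outcome is $\ket\one$, and reject otherwise or if all runs fail. This test makes $Q'=\Oh(\tau mQ)$ queries, and accepts with probability within $2\eps_m$ of $|\langle\one|\rho_T\rangle|^2$. Its average acceptance probabilities for the two values of $s$ differ by at least $16\eps_m$. In particular $Q'\ge1$.

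\textbf{Replacing queries by copies.} For a real unit vector $v$ with nonnegative overlap with $\ket\one$, let $w$ be the unit vector along $\ket\one+v$, and let $R_v=2ww^\dag-I$. Then $R_v\ket\one=v$ and $\|R_v-R_{v'}\|\le C\|v-v'\|$. We choose $U_{\eta_0}$ to be the Hadamard transform followed by $R_{\ket u}$.

By \eqref{eq:tail}, $\mathbb E\|u-(1+\gamma f)\|_2\le C\e^{-c/\gamma}$. Replacing $R_{\ket u}$ by $R_{\ket{1+\gamma f}}$ in every query therefore changes the average acceptance probability by at most $CQ'\e^{-c/\gamma}$. After this replacement,
\[
w=\alpha\ket\one+\alpha'\ket f,
\]
where $\alpha$ and $\alpha'$ depend only on $\gamma$.

Supply $t$ copies of $w$, and let $P$ project the query register and these copies onto their symmetric subspace. Then $P$ fixes $w^{\otimes(t+1)}$, and $\|P(\varphi\otimes w^{\otimes t})\|=\|\varphi\|/\sqrt{t+1}$ for $\varphi\perp w$. Thus $2P-I$ agrees with $(2ww^\dag-I)\otimes I$ up to error $2/\sqrt{t+1}$ on states whose last $t$ registers are $w^{\otimes t}$. This remains true with a control and a workspace. By telescoping, the test is simulated with error $\Oh(Q'/\sqrt t)$ by a fixed measurement of $w^{\otimes t}$.

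\textbf{The copies conceal $s$.} Expand $w$ in the orthonormal system formed by $\one$ and the products $\phi_I\phi_{I'}$, with $I,I'$ in different blocks. This expands $w^{\otimes t}$ in strings of length $t$. Let $\Pi$ project onto the strings in which no subset $I$ occurs twice. The squared amplitudes define a product distribution under which each subset that occurs is uniform in its block. Hence $\|(I-\Pi)w^{\otimes t}\|^2\le3\binom t2/\nu$, and inserting $\Pi$ changes an acceptance probability by $\Oh(t/\sqrt\nu)$.

Consider the entry of $\mathbb E\,\Pi(ww^\dag)^{\otimes t}\Pi$ between two strings. Averaging over the $a_I$ makes it zero unless both strings contain the same subsets. Let $n_{12},n_{23},n_{13}$ count the three types of products in a string. The subsets determine $n_{12}+n_{13}$, $n_{12}+n_{23}$ and $n_{13}+n_{23}$, and hence $n_{13}$. So $s$ enters a nonzero entry through the factor $s^{2n_{13}}=1$, and the averaged matrix does not depend on $s$.

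\textbf{Conclusion.} Combining the errors and taking $t=\lceil\nu^{1/3}\rceil$, we obtain
\[
16\eps_m\le C\Big(Q'\e^{-c/\gamma}+\frac{Q'}{\sqrt t}+\frac t{\sqrt\nu}\Big)
\le C'\tau m\,Q\,\big(\e^{-c/\gamma}+\nu^{-1/6}\big).
\]
For large $C_2$ this implies $Q\ge\e^{-24\tau m}\min\{\exp(c\,\e^{6\tau m}),\nu^{1/6}\}$, and the theorem follows.
\end{proof}

\begin{theorem}[Optimal query complexity]\label{thm:tight}
Fix $\tau>0$, $\kappa\ge2$ and $r\ge1$. Let $d$ be sufficiently large and $\e^{-d}\le\eps\le(\log d)^{-25}$. On every grid satisfying \eqref{eq:res}, the least total number $Q_*$ of queries to $U_{\rho_0}$ and $U_{\eta_0}$ needed for precision $\eps$ satisfies
\[
\log Q_*=\Theta\Big(\log\frac1\eps\,\cdot\,\log\frac{\e d}{\log(1/\eps)}\Big).
\]
The implied constants depend only on $\tau,\kappa,r$.
\end{theorem}

\begin{proof}
Put $l=\log(1/\eps)$, so that $25\log\log d\le l\le d$. In Theorem~\ref{thm:main} we have $m\le d$ and $m=\Oh(l)$. The upper bound follows from \eqref{eq:Wbound}, because $m\log(\e d/m)$ is increasing for $m\le d$.

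For the lower bound, let $m$ be the largest odd integer not exceeding $\min\{l/(22\tau),\e^{-288\tau}d/4\}$. For large $d$ we have $m=\Theta(l)$ and $\tau m\ge\log\log d\ge C_2$, so Theorem~\ref{thm:lower} applies. Its second term is at least
\[
\e^{-24\tau m}\Big(\frac d{4m}\Big)^{m/6}\ge\Big(\frac d{4m}\Big)^{m/12}.
\]
Its first term is at least $d^m$, since $\e^{\tau m}\ge\max\{m,\log d\}$ for large $d$. Finally,
\[
\log\frac d{4m}\ge\max\Big\{288\tau,\ \log\frac{22\tau d}{4l}\Big\}=\Omega\Big(\log\frac{\e d}l\Big). \qedhere
\]
\end{proof}

\subsection{Dependence on the diffusion time, the potential and the initial density}

We use the following form of the hybrid argument \cite{BBBV}.

\begin{lemma}\label{lem:hybrid}
Suppose two admissible inputs differ in only one of the states $\ket{\rho_0}$, $\ket{\eta_0}$, by at most $\xi$ in norm. Suppose their terminal states have trace distance at least $\Gamma\ge4\eps$. Then precision $\eps$ requires $\Omega(\Gamma/\xi)$ queries to the corresponding oracle.
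\end{lemma}

\begin{proof}
Compose one oracle with a plane rotation to obtain the other, so that they differ by at most $\xi$. After $Q$ queries the purified final states differ by at most $Q\xi$. Their successful components have norm at least $1/\sqrt2$, so after normalization these differ by at most $3Q\xi$. Thus $\Gamma-2\eps\le3Q\xi$.
\end{proof}

\begin{theorem}\label{thm:other}
The following statements hold for every $d$ on all sufficiently fine grids, with absolute constants.
\begin{enumerate}
\item[(i)] If $\tau>0$, $\kappa,r\ge2$ and $\eps\le(10^4d)^{-d}$, then $\Omega(\theta(2\tau)^{d/2})$ queries to $U_{\eta_0}$ are necessary.
\item[(ii)] If $\kappa\ge C$, $r\ge8$, $\eps\le c$ and $\kappa^{-1}\le\tau\le c/\log\kappa$, then $\Omega(r\sqrt\kappa)$ queries to $U_{\rho_0}$ are necessary, even when $V$ is known.
\item[(iii)] Under the hypotheses of (ii), an algorithm with a value oracle needs $\Omega(\kappa)$ queries to $O_V$.
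\end{enumerate}
\end{theorem}

\begin{proof}
Each part uses finitely many smooth inputs. We compute on $\mathbb T^d$ with $H=\e^{\tau\Delta}$. The corresponding grid quantities are Riemann sums and converge to these values as $N_x\to\infty$. A \emph{bump} on a cube $Z$ of normalized measure $|Z|$ means a smooth function $0\le\chi\le1$, supported in the interior of $Z$, with $\|\chi\|_2^2\ge|Z|/2$.

\textbf{Part (i).} Put $W=\theta(2\tau)^{d/2}$ and $\sigma=1/(10^4d)$. Take $\rho_0=1+(p_\tau-1)/W$, which is nonnegative and has $\|\rho_0\|_1=1$ and $\|\rho_0\|_2\le\sqrt2$. Let $Z$ be the cube centered at $0$ with $|Z|=\sigma^d/W^2$, and let $\chi$ be a bump on $Z$. We compare $\eta_0=1$ with $\eta_0'=1-\chi/2$. Their states differ by at most $\sigma^{d/2}/W$.

The first terminal density is $\rho=1+(p_{2\tau}-1)/W$, and $1\le\|\rho\|_2\le\sqrt2$. By \eqref{eq:theta}, on $Z$ we have $|x|^2\le\tau$ and hence $0.88W\le\rho\le2W$. It follows that $\|\chi\rho\|_2\ge0.62\sigma^{d/2}$, while the projection of $\chi\rho$ on $\rho$ has norm at most $4\sigma^d$.

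Also $H\chi\le\theta(\tau)^d|Z|\le(\sqrt2\sigma)^d$. The second terminal density is therefore $\rho'=\rho-\chi\rho/2+v$, with $0\le v\le(\sqrt2\sigma)^d\rho$. It has norm at most $2$, and its distance from the line through $\rho$ is at least
\[
0.31\sigma^{d/2}-2\sigma^d-\sqrt2(\sqrt2\sigma)^d\ge\sigma^{d/2}/4.
\]
So the terminal states have trace distance at least $\sigma^{d/2}/8$. Since $\eps\le\sigma^d$, Lemma~\ref{lem:hybrid} gives $\Omega(W)$ queries.

\textbf{Part (ii).} In this part and the next, all functions depend on one coordinate, so we take $d=1$. Let $\chi$ be a bump on an arc $Z$ with $|Z|\le1/(\kappa\theta(\tau))$. Put $u=1+(\kappa-1)\chi$ and $\eta_0=u/\kappa$. Then $1\le Hu\le2$, so
\begin{equation}\label{eq:sandwich}
\tfrac12\,u\,Hf\le Kf\le u\,Hf\qquad\text{for all }f\ge0.
\end{equation}
Center $Z$ at $0$, with $|Z|=1/(\kappa\theta(\tau))$. Let $f=f_0+f_1$, where $f_0,f_1\ge0$ are smooth and supported in $\{\pi/2\le|x|\le\pi\}$, and
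\[
\|f_0\|_1=1,\quad\|f_0\|_2\le2,\qquad\|f_1\|_2=r/2,\quad\|f_1\|_1\le1/\theta(\tau).
\]
A thin spike serves as $f_1$. Then $\|Hf\|_2\le3$. Since $\tau\le c/\log\kappa$, we have $p_\tau(x)\le1/\kappa$ for $\pi/4\le|x|\le\pi$. Hence $Hf\le2/\kappa$ and $Kf\le2$ on $Z$. Thus $1\le\|Kf\|_2\le4$, and measuring $\ket{Kf}$ gives a point of $Z$ with probability at most $4/\kappa$.

Now let $g=\kappa^{-1/2}p_\tau/\|p_\tau\|_2$. Lemma~\ref{lem:factor} gives $\|Kg\|_2\le1$. By \eqref{eq:theta}, $Hg\ge0.88\sqrt{\theta(2\tau)/\kappa}$ on $Z$. As $u\ge\kappa\chi$, \eqref{eq:sandwich} and \eqref{eq:theta} yield
\[
\|1_ZKg\|_2\ge0.44\sqrt{\frac{\theta(2\tau)}{2\theta(\tau)}}\ge\frac14.
\]
Measuring $\ket{K(f+g)}$ therefore gives a point of $Z$ with probability at least $1/400$. Both $f$ and $f+g$ are admissible, having $L^1$-norm at least $1$ and $L^2$-norm at most $r/2+3<r$. Their states differ by at most $4/(r\sqrt\kappa)$, so Lemma~\ref{lem:hybrid} proves (ii).

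\textbf{Part (iii).} Take $\rho_0=\one$, and let $Z$ be an unknown one of $\lfloor\kappa^2\rfloor$ disjoint arcs of measure $\kappa^{-2}$. Since $\theta(\tau)\le1+\sqrt{\pi/\tau}\le\kappa$, \eqref{eq:sandwich} applies and gives $u/2\le\rho_T\le u$. Hence $\|\rho_T\|_2^2\le2$ and $\|1_Z\rho_T\|_2^2\ge1/8$. Measuring the output identifies the arc with constant probability. A query to $O_V$ can be simulated by two queries that ask whether a given arc is $Z$. Finding one marked item among $\lfloor\kappa^2\rfloor$ with constant probability takes $\Omega(\kappa)$ such queries \cite{BBBV}.
\end{proof}

For fixed $d$, fixed $\kappa,r\ge2$ and fixed $\eps\le(10^4d)^{-d}$, part (i) and Theorem~\ref{thm:main} show that the query complexity on fine grids is $\Theta(\tau^{-d/4})$ as $\tau\to0$.

\begin{remark}\label{rem:JLY}
Take $\beta=L=1$, $V^*=2\log2$, $\rho_0=\one$, a fixed $T$, and $\eps=1/d$. Theorem~3.4 of \cite{JLY} asserts that $\Oh(\log d)$ queries to $U_{\eta_0}$ suffice, whereas Theorem~\ref{thm:lower} requires $d^{\Omega(\log d)}$. The discrepancy can be traced to the cost $g_{\rm prod}$ of the Hadamard product. In the Euclidean norm, every vector $\psi\ne0$ satisfies
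\[
g_{\rm prod}=\frac{\|\psi\|\,\|\eta_0\|}{\|\psi\odot\eta_0\|}\ge\frac{\|\eta_0\|}{\max\eta_0}\ge\frac{N_x^{d/2}}\kappa.
\]
The factor $\Delta x^{d/2}$ in \cite[Lemma~3.2]{JLY} should be $\Delta x^{-d/2}$.

The independence of $\beta$ asserted in \cite{JLY} also fails. Theorem~\ref{thm:other}(ii) applies as $\beta\to0$ when $V^*,L,T$ are fixed and $TV^*/L^2$ is small, and it requires $\Omega(\e^{V^*/(4\beta)})$ queries. The scaling $(V,T)\mapsto(V/G,TG)$ used there preserves \eqref{eq:formula} when it is accompanied by $\beta\mapsto\beta/G$, and then $\kappa$ does not change.
\end{remark}

\section{Conclusion and outlook}\label{sec:end}

The terminal state of the regularized WPO can be prepared from amplitude-encoded data with a number of queries that does not depend on the grid. For fixed physical parameters, this number is polynomial in $d$ at fixed precision. At inverse polynomial precision it is $d^{\Theta(\log d)}$, and no algorithm does better. A value oracle for $V$ removes this dependence on $d$.

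We do not claim an exponential advantage over classical sampling. Given a sample of $\rho_0$, proposing from $H$ and accepting with probability $\eta_0$ produces a sample of $\rho_T$ after at most $\kappa$ evaluations of $V$ on average.

Three questions remain open.
\begin{itemize}
\item For small $\tau$, the exponent of $d$ in our upper bound scales as $\tau^{-2}$, and in our lower bound as $\tau^{-1}$. Which is correct?
\item Theorem~\ref{thm:tight} requires $\eps\le(\log d)^{-25}$. Must the complexity grow with $d$ when $\eps$ is fixed?
\item The dependence on $r$ and $\kappa$ is sharp for $U_{\rho_0}$. What is the optimal joint dependence for $U_{\eta_0}$ and for $O_V$?
\end{itemize}

\end{document}
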